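\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Multi-Channel Multiple Access Without Reversibility: Steady State Bounds for Heterogeneous Cyclic Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper treats a multiple access system in which heterogeneous users share $m$ channels and cycle through idle, waiting, and transmitting states according to exponential clocks. A waiting user scans a random subset of the channels, of any size common to all users. The Markov chain is not reversible. It is shown that one scalar fixed point equation predicts the steady state channel shares of all users with total error $O(\sqrt m\,\ln^5(10mR))$, where $R$ bounds the ratio of the largest to the smallest rate parameter. The constant is absolute, the number of users and the load are arbitrary, and no stability assumption is needed. The bound is optimal up to the power of the logarithm among predictions that, like the product form of the reversible model, ignore the overall speed of each user: For $R\ge m^{42}$, every such prediction has worst case error $\Omega(\min[m,\sqrt{m\ln R}])$. If waiting users may also give up, this error is $\Omega(m)$ already for $R=m^{12}$.
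\end{abstract}

\section{Introduction}

Consider an access point that offers $m$ identical channels to $n$ persistent users. User $j$ has its own positive parameters $\alpha_j,u_j,v_j$ and repeats the following cycle:
\begin{itemize}
\item Idle ($I$): The user obtains a new file at rate $\alpha_j$ and then starts waiting.
\item Waiting ($W$): The user makes access attempts at rate $u_j$ until one succeeds.
\item Transmitting ($T$): The user holds one channel. It finishes at rate $v_j$ and becomes idle.
\end{itemize}
Let $B(t)$ be the number of busy channels. An attempt made when $B(t)=b$ succeeds with probability $\theta(b)$. If an attempt scans $s$ random channels, where $1\le s\le m$, then
\begin{equation}\label{eq:scan}
\theta(b)=1-\binom bs\Big/\binom ms .
\end{equation}

Neely \cite{neely} solves a neighboring model in which a transmission ends in the waiting state and a waiting user can return to the idle state. That chain is reversible, and its product form gives the performance of every user. The cycle above is the form in which \cite{neely} describes the protocol of Narasimha, Shakkottai and Ying \cite{nsy}. It is not reversible, and \cite{neely} leaves its steady state as an open question. This paper does not give an exact formula. It determines how the channels are divided among heterogeneous users, to nearly the best accuracy that a formula with the insensitivity of the product form can have.

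Let $P[T_j]$ be the steady state probability that user $j$ is transmitting. This is its \emph{channel share}, and its throughput is $\gamma_j=v_jP[T_j]$. If every attempt succeeded independently with probability $z$, the share would be
\begin{equation}\label{eq:pi}
\pi_j(z)=\frac{1}{1+v_j/\alpha_j+v_j/(u_jz)},\qquad \pi_j(0)=0 .
\end{equation}
Extend $\theta$ to $[0,m]$ by linear interpolation, and let $(b^*,z^*)$ solve
\begin{equation}\label{eq:fixed}
b^*=\sum_{j=1}^n\pi_j(z^*),\qquad z^*=\theta(b^*).
\end{equation}
Suppose that the $3n$ rate parameters are within a factor $R$ of each other.

First, this paper proves that there is an absolute constant $C$ such that, for all $n$, $m$ and $s$,
\begin{equation}\label{eq:intro}
\sum_{j=1}^n\big|P[T_j]-\pi_j(z^*)\big|\le C\sqrt m\,\ln^5(10mR)
\end{equation}
(Theorem \ref{thm:main}). The shares add up to as much as $m$, so the mispredicted fraction of the capacity vanishes whenever $\ln R=o(m^{1/10})$. This covers light, critical and heavy load. It includes $s=m$, where the success probability drops from 1 to 0 when the last channel is taken. In addition, the throughput of each individual user is predicted with relative error at most the right side of \eqref{eq:intro} divided by the predicted number $m-b^*$ of idle channels. The constant is large, so these are scaling results rather than numerical guarantees for small systems.

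Next, this paper shows that little more is possible (Theorem \ref{thm:lower}). To change the \emph{speed} of a user means to multiply all of its rates by one number. This has no effect on the product form of \cite{neely} or on \eqref{eq:fixed}. In the cyclic model, for every $s$ and every $R\ge m^{42}$, a change of speeds can move order $\min[m,\sqrt{m\ln R}]$ channels away from one class of users. Thus neither the square root nor the dependence on $R$ can be removed from \eqref{eq:intro}. The shape of the state diagram also matters. If the transition $W\to I$ of \cite{neely} is added to the cycle, a change of speeds can move almost half of the channels with $R=m^{12}$.

The proof of \eqref{eq:intro} compares each user with a \emph{shadow user} that sees the same success probabilities $\theta(B(t))$ but does not affect them. Let $\phi$ be the mean of $\theta(B(t))$. Section \ref{sec:shadow} shows that $\pi_j(\phi)$ lies between the time average share of the shadow and its share weighted by $\theta(B(t))$, with the weighted share on top. For the real users taken together the order is reversed, because $\theta$ is nonincreasing. The gap therefore closes if the real users track their shadows. Section \ref{sec:track} proves that they do, without any continuity assumption on $\theta$.

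\subsection{Related work}

The mean field analysis of \cite{nsy} concerns identical users in the large system limit. A unique fixed point does not in general describe the steady state of a mean field system \cite{blb}. Error bounds for homogeneous systems, such as \cite{ying16}, therefore assume stability of the limiting differential equation. For heterogeneous systems, Allmeier and Gast \cite{ag} obtain bounds over a finite time horizon with bounded rates. The closest steady state results are those of Ying \cite{ying26a,ying26b}. They give $O(1/n)$ mean square error and bias for normalized occupancies. They assume a drift with uniformly bounded first and second derivatives, together with uniform stability and robustness of the mean field flow. Where these hypotheses hold, their conclusions are finer than \eqref{eq:intro}. The smoothness hypothesis fails for \eqref{eq:scan} when $s$ grows with $m$, and the constants depend on the stability properties of the particular system. Theorem \ref{thm:main} has none of these hypotheses.

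For $s=m$ the model is a variant of the finite source retrial queue. The approximation that repeated attempts see time averages goes back to Cohen \cite{cohen} and is studied by Greenberg and Wolff \cite{gw}. For one customer class, \cite{ajl} analyzes it with slow retrials and \cite{gmbs} gives fluid limits. Equation \eqref{eq:fixed} is of this classical type, and the contribution here is the error bound.

Lemma \ref{lem:sandwich} is a passivity inequality. Combining passive subsystems with monotone feedback is a classical idea in control \cite{zf} and is also used for population games \cite{fs}. Section \ref{sec:track} uses the time change construction of Markov chains \cite{ek}, an exponential supermartingale as in \cite{freedman}, and the fact that a convolution of log-concave functions is log-concave \cite{prekopa}.

\section{Cyclic users}

\subsection{Markov chain model}

Let $I_j(t),W_j(t),T_j(t)$ be the indicators of the three states of user $j$, so that $B(t)=\sum_jT_j(t)\le m$. The transitions $I\to W$, $W\to T$ and $T\to I$ have rates $\alpha_j$, $u_j\theta(B(t))$ and $v_j$. The analysis allows any success probability function with
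\begin{equation}\label{eq:theta}
1=\theta(0)\ge\theta(1)\ge\cdots\ge\theta(m-1)\ge 1/m,\qquad\theta(m)=0 .
\end{equation}
The function \eqref{eq:scan} satisfies \eqref{eq:theta} and is concave. The state in which all users wait can reach, and be reached from, every other state. Hence the steady state is unique.

Run the chain in steady state for $t\in\mathbb R$, with right-continuous paths. A process written without a time argument is evaluated at time 0. Choose the time unit so that all rate parameters lie in $[1,R]$, and define
\[
g(t)=\theta(B(t)),\qquad\phi=\E[g],\qquad Q=10mR,\qquad L=\ln Q .
\]
Thus $\phi>0$ is the success probability seen at a typical time. Throughout, $O(\cdot)$ hides only absolute constants.

\subsection{The fixed point}

Let $F(z)=\sum_j\pi_j(z)$. Each $\pi_j$ satisfies $0\le\pi_j'\le R$. The continuous function $b-F(\theta(b))$ is negative at $0$, positive at $m$, and increases with slope at least 1. So \eqref{eq:fixed} has a unique solution, $0<b^*<m$, and
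\begin{equation}\label{eq:slope}
|b-b^*|\le|b-F(\theta(b))|\quad\forall b\in[0,m].
\end{equation}

\begin{lem}\label{lem:identity}
For every user $j$ and every $z>0$,
\[
\frac{P[T_j]}{\pi_j(z)}-1=\frac{\E[(g-z)W_j]}{z}.
\]
\end{lem}

\begin{IEEEproof}
The three transitions of user $j$ have equal long term rates:
\begin{equation}\label{eq:flow}
\alpha_j\E[I_j]=u_j\E[gW_j]=v_jP[T_j].
\end{equation}
Hence $\E[W_j]=1-(1+v_j/\alpha_j)P[T_j]$ and $\E[gW_j]=(v_j/u_j)P[T_j]$. Substitute these and use \eqref{eq:pi}.
\end{IEEEproof}

We have $\E[B]\le nR\phi$ by \eqref{eq:flow}, and $b^*\le nRz^*$. Since $\theta(b)\ge1-b$, it follows that
\begin{equation}\label{eq:low}
\min[\phi,z^*]\ge\frac1{1+nR}.
\end{equation}

\section{Shadow users}\label{sec:shadow}

Fix a user and omit its index. Given the path $g(\cdot)$, its shadow is a three-state chain, driven by fresh randomness, with rates $\alpha$, $ug(t)$ and $v$. Let $i(t),w(t),x(t)$ be the conditional probabilities that the shadow is in states $I,W,T$. They satisfy
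\begin{equation}\label{eq:ode}
i'=vx-\alpha i,\qquad w'=\alpha i-ugw,\qquad x'=ugw-vx,
\end{equation}
where primes denote right derivatives.

\subsection{Forgetting the initial state}

\begin{lem}\label{lem:forget}
For every path $g(\cdot)$, the total variation distance between two probability solutions of \eqref{eq:ode} is multiplied by at most $1-1/250$ over any time interval of length $3/\min[\alpha,v]$.
\end{lem}

\begin{IEEEproof}
Shift and rescale time so that $\min[\alpha,v]=1$ and the interval is $[0,3]$. It suffices to find one state and one time in $[0,3]$ at which that state has probability at least $1/250$ from every initial state. From any state, the shadow visits $W$ within one time unit with probability at least $1-2/e>1/4$.

If $u\int_1^2g\le1$, the shadow visits $W$ during $[1,2]$ and stays until time 2 with probability at least $1/(4e)$.

Otherwise, it visits $W$ during $[0,1]$ and then enters $T$ by time 2 with probability at least $(1-1/e)/4$. If $v=1$, it then stays in $T$ until time 3 with probability at least $e^{-3}$. If $v>1$, so that $\alpha=1$, it moves to $I$ by time 3 and stays there until time 3 with probability at least $(1-1/e)e^{-3}$. Finally, $(1-1/e)^2e^{-3}/4>1/250$.
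\end{IEEEproof}

By Lemma \ref{lem:forget}, solutions started further and further in the past converge to a unique probability solution on $\mathbb R$. From now on $(i,w,x)$ denotes this solution, and $x_j$ denotes its last coordinate for user $j$. It is jointly stationary with the real system. Also $w\ge e^{-R}/4$, since the shadow can visit $W$ during the preceding time unit and stay there.

\subsection{Two averages of the channel share}

\begin{lem}\label{lem:sandwich}
For every user $j$,
\[
\E[x_j]\le\pi_j(\phi)\le\frac{\E[gx_j]}{\phi}.
\]
\end{lem}

\begin{IEEEproof}
Let $\kappa=v/(\alpha+v)$ and $y=1-i/\kappa$. Equations \eqref{eq:ode} give
\begin{equation}\label{eq:y}
y'=(\alpha+v)(w-y),\qquad ug=\alpha\kappa\,\frac{1-y}{w}-(\ln w)' .
\end{equation}
Since $y$ is bounded, it is an exponentially weighted average of past values of $w$. So $w$ and $y$ both lie in $[e^{-R}/4,1]$. Any continuously differentiable function of $(w,y)$ on this square is a bounded stationary process with bounded time derivative, and that derivative has mean zero. In particular, for every continuous function $f$,
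\begin{equation}\label{eq:orth}
\E[f(y)(w-y)]=0 .
\end{equation}
Thus $\E[y]=\E[w]$. Likewise $\alpha\E[i]=u\E[gw]=v\E[x]$.

Use $1/w\ge1/y-(w-y)/y^2$, then \eqref{eq:orth}, and then Jensen's inequality:
\[
u\phi=\alpha\kappa\,\E\Big[\frac{1-y}{w}\Big]\ge\alpha\kappa\,\E\Big[\frac{1-y}{y}\Big]\ge\alpha\kappa\,\frac{1-\E[y]}{\E[y]}=\frac{\alpha\E[i]}{\E[w]}=\frac{u\E[gw]}{\E[w]} .
\]
Hence $\delta=\E[w]-\E[gw]/\phi$ is nonnegative. The proof of Lemma \ref{lem:identity} also applies to the shadow and gives $\E[x]=\pi(\phi)(1-\delta)$. This proves the first inequality.

For the second, \eqref{eq:y} gives
\[
u\E[g(y-w)]=\alpha\kappa\,\E\Big[(1-y)\frac{y-w}{w}\Big]-\E[(y-w)(\ln w)'].
\]
The first term on the right is nonnegative by $(y-w)/w\ge(y-w)/y$ and \eqref{eq:orth}. Since $w'$ and $(y\ln w)'$ have mean zero, another use of \eqref{eq:orth} gives
\[
-\E[(y-w)(\ln w)']=\E[y'\ln w]=(\alpha+v)\E[(w-y)(\ln w-\ln y)]\ge0 .
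\]
So $\E[g(y-w)]\ge0$. Now $x=(1-\kappa)(1-w)+\kappa(y-w)$ and $\pi(\phi)\le1-\kappa$. Therefore
\[
\frac{\E[gx]}{\phi}\ge(1-\kappa)(1-\E[w]+\delta)=\E[x]+(1-\kappa)\delta\ge\E[x]+\pi(\phi)\delta=\pi(\phi).
\]
\end{IEEEproof}

\section{Real users track their shadows}\label{sec:track}

For a set $J$ of users, define
\[
N_J=\sum_{j\in J}\big(T_j(0)-x_j(0)\big).
\]
The real users are not independent given $g(\cdot)$, because they create this path. The next proof handles the dependence one transition at a time. It compares real and shadow transition counts over \emph{all} time intervals simultaneously. The path $g(\cdot)$ acts only as a monotone change of time, which maps intervals to intervals, so the comparison holds for whichever path occurs.

\begin{lem}\label{lem:track}
There is an absolute constant $C_1\ge1$ with the following property. If $n\le Q^5$ and $m\ge L^{10}$, then for $D=C_1\sqrt m\,L^5$ and every deterministic set $J$,
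\[
P[\,|N_J|>D\,]\le Q^{-12},\qquad\text{and hence}\qquad\E[(|N_J|-D)^+]\le Q^{-7}.
\]
\end{lem}

\begin{IEEEproof}
The second bound follows from the first because $|N_J|\le n$. Set
\[
h=4000L,\qquad K=\lceil13h\rceil,\qquad\epsilon=\frac{L^5}{K\sqrt m},
\]
so that $K\epsilon\le1$. Call nonnegative numbers $p,q$ \emph{$(a,\Delta)$-close} if $p\le e^a(q+\Delta)$ and $q\le e^a(p+\Delta)$. When two such comparisons are chained, both parameters add. When comparisons with a common $a$ are summed or integrated, so are their values of $\Delta$.

\emph{Step 1: Groups and windows.} Partition $J$ into nonempty groups within which each of $\alpha_j,u_j,v_j$ varies by a factor of at most $1+1/K$. At most $(1+2KL)^3=O(L^6)$ groups are needed. For a given group, let $\omega\ge1$ be the smallest value of $\min[\alpha_j,v_j]$. The \emph{window} of the group is $[-H,0]$, where $H=h/\omega$.

Restart the shadow of each member at time $-H$ from the real state of that member. By Lemma \ref{lem:forget}, this changes $x_j(0)$ by at most $(1-1/250)^{\lfloor h/3\rfloor}\le Q^{-5}$.

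Among any three consecutive transitions of a member, one leaves the slower of the states $I$ and $T$. Such transitions have rate at most $2\omega$, so their number in the window is stochastically dominated by a Poisson variable of mean $2h$. Hence the probability that the member makes $K$ or more transitions in the window is at most
\begin{equation}\label{eq:many}
\exp\big(2h(e-1)-\lfloor K/3\rfloor\big)\le Q^{-18}.
\end{equation}
The same bound holds for its shadow, for every path $g(\cdot)$.

\emph{Step 2: Clocks and weighted counts.} Fix a group and condition on the system state at time $-H$. Split the group into three \emph{cells} according to the states of its members at that time, and fix one cell. In Steps 2--4, sums over $j$ run over this cell.

The members of the cell visit the same sequence of states, indexed by $k=0,1,\ldots$. Let $r_{j,k}\in\{\alpha_j,u_j,v_j\}$ be the rate parameter of visit $k$. The \emph{clock} of this visit is
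\[
c_k(t)=\int_{-H}^tg\quad\text{if the state is }W,\qquad c_k(t)=t+H\quad\text{otherwise}.
\]
It is continuous and nondecreasing, and it maps the window into $[0,H]$. Let $\tau_{j,k}$ be the starting time of visit $k$, with $\tau_{j,0}=-H$. Put $\tau_{j,k}=\infty$ if the visit does not start by time 0.

The chain on the window can be constructed as follows. Whenever any of the $n$ users starts a visit, draw a fresh exponential variable $Z_{j,k}$ with the rate parameter of that visit. End the visit when its clock has advanced by $Z_{j,k}$. A restarted shadow is constructed in the same way from the realized clocks and its own independent draws. Let $\tilde\tau_{j,k}$ be its starting times, and let $\tilde\E$ denote expectation over the shadow draws only.

Let $\hat\alpha,\hat u,\hat v$ be the largest parameters in the group. A \emph{weight} of degree $d_1+d_2+d_3$ is a vector of the form
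\[
\xi_j=1_{\{\alpha_j\le\rho_1,\,u_j\le\rho_2,\,v_j\le\rho_3\}}\,(\alpha_j/\hat\alpha)^{d_1}(u_j/\hat u)^{d_2}(v_j/\hat v)^{d_3},
\]
with real $\rho_1,\rho_2,\rho_3$ and nonnegative integers $d_1,d_2,d_3$. Its entries lie in $[0,1]$. There are at most $(n+1)^3(K+1)^3$ weights of degree at most $K$.

For a function $f:[-H,0]\to[0,1]$, with the convention $f(\infty)=0$, define
\[
M_k(\xi,f)=\sum_j\xi_jf(\tau_{j,k}),\qquad\tilde M_k(\xi,f)=\sum_j\xi_j\tilde\E[f(\tilde\tau_{j,k})].
\]
Call a set $U$ \emph{admissible} if it is a subinterval of $[0,H]$ or is $(H,\infty)$. Define
\[
S_k(\xi,U)=\sum_{j:\,\tau_{j,k}\le0}\xi_j1_{\{c_k(\tau_{j,k})+Z_{j,k}\in U\}},
\]
and let $\tilde S_k(\xi,U)$ be the $\tilde\E$-expectation of the same sum for the shadows. For given $k$ and $U$, and for $\rho>0$ and $\ell\in\{1,2\}$, put
\[
f_{\rho,\ell}(t)=\int_0^\infty1_{\{c_k(t)+z\in U\}}\,\rho^\ell z^{\ell-1}e^{-\rho z}\,dz\in[0,1].
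\]
Finally, let
\begin{equation}\label{eq:comp}
\bar S_k(\xi,U)=\sum_j\xi_jf_{r_{j,k},1}(\tau_{j,k}),\qquad\text{and note that}\qquad\tilde S_k(\xi,U)=\sum_j\xi_j\tilde\E[f_{r_{j,k},1}(\tilde\tau_{j,k})].
\end{equation}

\emph{Step 3: Concentration for one transition.} We claim that for some $\Delta=O(L/\epsilon)$, with probability at least $1-Q^{-18}$,
\begin{equation}\label{eq:one}
S_k(\xi,U)\text{ and }\bar S_k(\xi,U)\text{ are }(\epsilon,\Delta)\text{-close}
\end{equation}
for all $k<K$, all weights of degree at most $K$, and all admissible $U$.

First fix $k,\xi,U$. List the draws of all $n$ users in the order in which they are made, breaking ties by user index. The owner, visit number, starting time and starting clock value of a draw are determined by the earlier draws. Let $X_l\in[0,1]$ be the contribution of draw $l$ to $S_k$, and let $\bar X_l$ be its conditional mean given the earlier draws. Then $\sum_lX_l=S_k$ and $\sum_l\bar X_l=\bar S_k$.

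For real $\lambda$ we have $e^{\lambda X_l}\le1+(e^\lambda-1)X_l$. So the partial products of $\exp(\lambda X_l-(e^\lambda-1)\bar X_l)$ form a nonnegative supermartingale, and
\[
P[\lambda S_k-(e^\lambda-1)\bar S_k>a]\le e^{-a}\quad\forall a>0 .
\]
Take $\lambda=\pm\epsilon$. Both $(e^\epsilon-1)/\epsilon$ and $\epsilon/(1-e^{-\epsilon})$ are at most $e^\epsilon$. Hence $S_k$ and $\bar S_k$ are $(\epsilon,a/\epsilon)$-close with probability at least $1-2e^{-a}$.

Apply this to $(H,\infty)$ and to all intervals whose endpoints are multiples of $1/(nR)$ in $[0,H+1]$. Together with the choices of $k$ and $\xi$, there are $Q^{O(1)}$ cases. So $a=O(L)$ suffices for a union bound. Every subinterval of $[0,H]$ lies between two of these intervals, the smaller possibly empty, whose lengths differ by at most $2/(nR)$. The exponential densities are at most $R$, so the two values of $\bar S_k$ differ by at most 2. Monotonicity in $U$ gives \eqref{eq:one} with $\Delta=2+a/\epsilon$.

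\emph{Step 4: Induction over transitions.} Assume that the event of Step 3 occurs. The argument in this step is deterministic. Define $\Delta_0=0$ and $\Delta_{k+1}=(1+1/K)\Delta_k+\Delta$, so that $\Delta_k\le2K\Delta$ for $k\le K$. We prove that
\begin{equation}\label{eq:ind}
M_k(\xi,1_V)\text{ and }\tilde M_k(\xi,1_V)\text{ are }(k\epsilon,\Delta_k)\text{-close}
\end{equation}
for all $k\le K$, all weights of degree at most $K-k$, and all intervals $V\subseteq[-H,0]$. For $k=0$ the two numbers are equal.

Suppose that \eqref{eq:ind} holds for some $k<K$. By the formula $f=\int_0^11_{\{f>a\}}\,da$, it remains true with $1_V$ replaced by any $f:[-H,0]\to[0,1]$ whose upper level sets are intervals. Each $f_{\rho,\ell}$ has this property. Indeed, as a function of the clock value it is a convolution of two log-concave functions, and the clock is nondecreasing.

The members of the cell have different rates, so we express their holding time densities through common ones. Let $\hat r\in\{\hat\alpha,\hat u,\hat v\}$ be the group maximum for visit $k$, and let $\check r=\hat r/(1+1/K)$. For $r\in[\check r,\hat r]$,
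\[
re^{-rz}=\frac r{\hat r}\left[\hat re^{-\hat rz}+\int_{\check r}^{\hat r}1_{\{r\le\rho\}}\,\rho^2ze^{-\rho z}\,\frac{\hat r\,d\rho}{\rho^2}\right].
\]
Let $\xi$ have degree at most $K-k-1$. Then $\xi^\rho_j=\xi_j(r_{j,k}/\hat r)1_{\{r_{j,k}\le\rho\}}$ is a weight of degree at most $K-k$. By \eqref{eq:comp},
\[
\bar S_k(\xi,U)=M_k(\xi^{\hat r},f_{\hat r,1})+\int_{\check r}^{\hat r}M_k(\xi^\rho,f_{\rho,2})\,\frac{\hat r\,d\rho}{\rho^2}.
\]
The same identity holds with $\tilde S_k,\tilde M_k$ in place of $\bar S_k,M_k$. The coefficients are nonnegative and have total mass $1+1/K$. Thus $\bar S_k$ and $\tilde S_k$ are $(k\epsilon,(1+1/K)\Delta_k)$-close. With \eqref{eq:one}, this shows that for every admissible $U$,
\begin{equation}\label{eq:S}
S_k(\xi,U)\text{ and }\tilde S_k(\xi,U)\text{ are }((k+1)\epsilon,\Delta_{k+1})\text{-close}.
\end{equation}

Given an interval $V\subseteq[-H,0]$, let $U$ be the set of values in $(0,c_k(0)]$ that the clock $c_k$ first reaches at a time in $V$. This is an admissible interval. It depends on the realized path, which is allowed because \eqref{eq:S} holds for all admissible sets at once. By construction,
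\[
M_{k+1}(\xi,1_V)=S_k(\xi,U),\qquad\tilde M_{k+1}(\xi,1_V)=\tilde S_k(\xi,U).
\]
This completes the induction.

\emph{Step 5: Counting the transmitting users.} Suppose that visit $k$ is to state $T$, and take $\xi\equiv1$ and $U=(H,\infty)$. Then $S_k(\xi,U)$ counts the members of the cell that are in visit $k$ at time 0. Sum \eqref{eq:S} over all such $k<K$, all cells and all groups.

Let $p$ be the resulting number of users in $J$ that are transmitting at time 0 after fewer than $K$ transitions in their windows. Let $q$ be the corresponding shadow expectation. Then $p$ and $q$ are $(K\epsilon,\Delta')$-close, where
\[
\Delta'=O(L^6)\cdot K\cdot2K\Delta=O(L^9/\epsilon)=O(\sqrt m\,L^5).
\]
There are only $m$ channels, so $p\le m$. Since $K\epsilon\le1$,
\[
|p-q|\le2K\epsilon m+3\Delta'=O(\sqrt m\,L^5).
\]

There are at most $n$ groups. By Step 3 and \eqref{eq:many}, outside an event of probability $4nQ^{-18}\le Q^{-12}$ this bound holds and $p=\sum_{j\in J}T_j(0)$. Step 1 also gives $|q-\sum_{j\in J}x_j(0)|\le n(Q^{-5}+Q^{-18})\le2$. The lemma follows.
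\end{IEEEproof}

\section{Steady state analysis}

\subsection{Performance of the individual users}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all positive integers $m,n$, all $\theta$ that satisfy \eqref{eq:theta}, and all cyclic users whose $3n$ rate parameters are within a factor $R$ of each other. Let $(b^*,z^*)$ solve \eqref{eq:fixed} and let $L=\ln(10mR)$.

a) The channel shares satisfy
\[
\sum_{j=1}^n\big|P[T_j]-\pi_j(z^*)\big|\le C\sqrt m\,L^5 .
\]

b) If $\theta$ is also concave, as it is in \eqref{eq:scan} for every $s$, then the throughput of every user $j$ satisfies
\[
\left|\frac{\gamma_j}{v_j\pi_j(z^*)}-1\right|\le\frac{C\sqrt m\,L^5}{m-b^*},
\]
and $|\phi/z^*-1|$ satisfies the same bound.
\end{thm}

\begin{IEEEproof}
Both errors in part (b) are at most $\E|g-z^*|/z^*$, the first by Lemma \ref{lem:identity}. If $\theta$ is concave then $\theta(b)/(m-b)$ is nondecreasing. Since $\theta$ is nonincreasing, this gives
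\begin{equation}\label{eq:concave}
\frac{|g-z^*|}{z^*}\le\frac{|B-b^*|}{m-b^*}.
\end{equation}
If $m<L^{10}$, both parts follow at once, because the sum in (a) is at most $2m$ and $|B-b^*|\le m$. So assume that $m\ge L^{10}$, and let $D=C_1\sqrt m\,L^5\ge1$. We will show that
\begin{equation}\label{eq:rta}
\sum_j|P[T_j]-\pi_j(\phi)|\le6D,
\end{equation}
and that at least one of the following holds:
\begin{equation}\label{eq:alt}
\text{(i) }\ \E|g-z^*|\le\frac1{2mnR},\qquad\text{(ii) }\ \E|B-b^*|\le12D .
\end{equation}

These claims imply the theorem. All $\pi_j$ are increasing, so $\sum_j|\pi_j(\phi)-\pi_j(z^*)|=|F(\phi)-b^*|$. This is at most 1 in case (i). It is at most $18D$ in case (ii), because \eqref{eq:rta} gives $|F(\phi)-\E[B]|\le6D$. Adding \eqref{eq:rta} proves (a). Part (b) follows from \eqref{eq:low} in case (i) and from \eqref{eq:concave} in case (ii).

Choose $b_0\in[0,m]$ with $\theta(b_0)=\phi$. Given \eqref{eq:rta}, a sufficient condition for (ii) is
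\begin{equation}\label{eq:b0}
\E|B-b_0|\le3D,
\end{equation}
since then \eqref{eq:slope} gives $|b_0-b^*|\le|b_0-F(\phi)|\le9D$.

\emph{Case 1: $n\le Q^5$.} Let $J$ be the set of users with $P[T_j]>\pi_j(\phi)$. Lemma \ref{lem:track} and the first inequality of Lemma \ref{lem:sandwich} give
\[
\sum_{j\in J}(P[T_j]-\pi_j(\phi))\le\E[N_J]\le2D .
\]
Let $N=B-\sum_{j=1}^nx_j$. Since $\theta$ is nonincreasing, $\mathrm{Cov}(g,B)\le0$. Also $\phi\ge Q^{-7}$ by \eqref{eq:low}. Lemma \ref{lem:track} and the second inequality of Lemma \ref{lem:sandwich} now give
\[
\E[B]\ge\frac{\E[gB]}{\phi}\ge F(\phi)-\frac{\E[g|N|]}{\phi}\ge F(\phi)-D-\frac{Q^{-7}}{\phi}\ge F(\phi)-2D .
\]
Apply the identity $|a|=2a^+-a$ to each term of \eqref{eq:rta}. The last two displays bound the sum by $4D+2D$, which proves \eqref{eq:rta}.

Next let $\sigma=\E[(g-\phi)^+]=\E[(\phi-g)^+]$. Two functions of $B$ that are monotone in the same direction have nonnegative covariance. Therefore
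\[
-\mathrm{Cov}(g,B)=\E[(g-\phi)^+(b_0-B)^+]+\E[(\phi-g)^+(B-b_0)^+]\ge\sigma\,\E|B-b_0| .
\]
On the other hand, $\mathrm{Cov}(g,x_j)\ge0$ for every $j$ by Lemma \ref{lem:sandwich}. Hence, by Lemma \ref{lem:track},
\[
-\mathrm{Cov}(g,B)\le-\E[(g-\phi)N]\le2D\sigma+Q^{-7}.
\]
If $\sigma\ge Q^{-7}$, these two bounds give \eqref{eq:b0}. If $\sigma<Q^{-7}$, there are three possibilities:
\begin{itemize}
\item $|\phi-z^*|\le Q^{-6}$. Then $\E|g-z^*|\le2\sigma+Q^{-6}\le2Q^{-6}$. This gives (i), since $mnR\le Q^6/10$.
\item $\phi>z^*+Q^{-6}$. Then $\phi-g>Q^{-6}$ whenever $B\ge b^*$. So $P[B\ge b^*]\le1/Q$ and $\E[(B-b^*)^+]\le1$. Also $\E[B]\ge F(\phi)-6D\ge b^*-6D$. Thus $\E|B-b^*|\le2+6D$, which gives (ii).
\item $\phi<z^*-Q^{-6}$. In the same way, $\E[(b^*-B)^+]\le1$ and $\E[B]\le b^*+6D$, which gives (ii).
\end{itemize}

\emph{Case 2: $n>Q^5$.} Here the system is saturated and a direct estimate suffices. The number of idle users increases at rate at most $mR$ and decreases at a rate at least equal to its value. It is therefore stochastically dominated by a Poisson variable of mean $mR$. So the number $Y=\sum_j(1-W_j)$ of users that are not waiting satisfies $\E[Y^2]\le(3mR)^2$. By \eqref{eq:flow},
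\[
n\phi-\E[Y]\le\sum_j\E[gW_j]\le mR,
\]
and hence $\phi\le4mR/n$. Use Lemma \ref{lem:identity} with $z=\phi$, together with $\pi_j(\phi)\le R\phi$ and $\mathrm{Var}(g)\le\phi$:
\[
\sum_j|P[T_j]-\pi_j(\phi)|\le R\,\E[|g-\phi|Y]\le3mR^2\sqrt\phi\le1 .
\]
This proves \eqref{eq:rta}. Finally, \eqref{eq:theta} gives $\E[m-B]\le m^2\phi\le1$. It also gives $b_0>m-1$, because $\phi<1/m$. So \eqref{eq:b0} holds.
\end{IEEEproof}

The steady state of the reversible model is exactly insensitive to user speeds. The next corollary gives the counterpart for cyclic users.

\begin{cor}\label{cor:speed}
Consider two cyclic systems that satisfy the assumptions of Theorem \ref{thm:main} with the same $R$ and differ only in the speeds of the users. Their steady states $P$ and $P'$ satisfy
\[
\sum_j|P[T_j]-P'[T_j]|\le2C\sqrt m\,L^5 .
\]
\end{cor}

\begin{IEEEproof}
The functions $\pi_j$ depend only on $v_j/\alpha_j$ and $v_j/u_j$, so both systems have the same prediction.
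\end{IEEEproof}

\subsection{Solution complexity}

The function $F(\theta(b))$ is $nR$-Lipschitz and can be evaluated with $O(n)$ arithmetic operations. It is enough to locate $b^*$ within $1/(nR)$, since this changes the predicted shares by at most 1 in total. Bisection therefore gives all $n$ shares, to the accuracy of Theorem \ref{thm:main}(a), in $O(n\ln(2mnR))$ operations.

\section{Sharpness on two-class test cases}

This section shows that speeds do matter at the scale $\sqrt m$. It also treats \emph{impatient} users, which follow the cycle but have an additional transition $W\to I$ with rate $\beta_j\ge0$. A change of speed multiplies $\beta_j$ as well, and $R$ bounds the ratio of the nonzero rate parameters.

\begin{thm}\label{thm:lower}
Let $m\ge8$ and let $\theta$ satisfy \eqref{eq:theta}.

a) For every $R\ge m^{42}$ there are two systems of $2m$ cyclic users, each with rate ratio at most $R$, that differ only in speeds and satisfy
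\[
\sum_j|P[T_j]-P'[T_j]|\ge\min\left[\frac m4,\frac{\sqrt{m\ln R}}{15}\right]-4 .
\]

b) If impatient users are allowed, there are two such systems with $R=m^{12}$ for which the sum is at least $m/2-6$.

In each part, a prediction that does not depend on speeds has total error at least half of the stated amount on one of the two systems.
\end{thm}

\begin{IEEEproof}
Fix $\Lambda\ge1$ and use two classes with $m$ users each:
\begin{itemize}
\item Class 1: $\alpha=v=1$ and $u=m^6\Lambda$. Take $\beta=0$ in part (a) and $\beta=m^2$ in part (b).
\item Class 2: $\alpha=u=\nu\Lambda$ and $v=\nu$, with no transition $W\to I$.
\end{itemize}
The \emph{fast} system has $\nu=m^4$ and the \emph{slow} system has $\nu=1/\Lambda$. Both have rate ratio at most $m^6\Lambda^2$. Let $I^{(c)},W^{(c)},T^{(c)}$ count the users of class $c$ in each state. It suffices to compare $\E[T^{(1)}]$ in the two systems. In both, class 1 users enter $W$, and hence leave $W$, at a total long term rate of at most $m$.

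\emph{The fast system.} Let $G_1=\{W^{(1)}\ge1,B<m\}$ and $G_2=\{W^{(1)}\ge1,B=m\}$. On $G_1$, class 1 successes occur at rate at least $m^5\Lambda$. So $P[G_1]\le1/(m^4\Lambda)$.

The chain leaves $G_1$ only when a class 1 user leaves $W$ or a class 2 user succeeds. Thus the probability flow out of $G_1$ is at most $m+m^5\Lambda P[G_1]\le2m$. On $G_2$ some class 2 user is transmitting, so the chain jumps to $G_1$ at rate at least $m^4$. Hence $P[G_2]\le2/m^3$ and $\E[W^{(1)}]\le3/m^2$. Since $\E[I^{(1)}]=\E[T^{(1)}]+\beta\E[W^{(1)}]$,
\begin{equation}\label{eq:fast}
\E[T^{(1)}]=\frac{m-(1+\beta)\E[W^{(1)}]}{2}\ge\frac m2-3 .
\end{equation}

\emph{The slow system.} Each of the three types of class 2 transition has long term rate at most $m/\Lambda$. If $B<m$, some class 2 user is idle or waiting and leaves that state at rate at least $1/m$. Therefore
\begin{equation}\label{eq:free}
P[B<m]\le2m^2/\Lambda .
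\end{equation}

For part (a), take $\Lambda=R^{1/3}\ge m^{14}$, so that $m^6\Lambda^2\le R$. Let $p(i,k)=P[I^{(1)}=i,T^{(2)}=k]$. If $i>k$ then $B<m$ on this event, and so $p(i,k)\le2m^2/\Lambda$. Now balance the flows out of and into the set $\{I^{(1)}\le i,T^{(2)}=k\}$. Since $T^{(1)}=m-k$ when $T^{(2)}=k$ and $B=m$, this gives
\[
(m-k)\big(p(i,k)-2m^2/\Lambda\big)\le(i+1)p(i+1,k)+2m/\Lambda .
\]
Hence, for $k<m$,
\begin{equation}\label{eq:rec}
p(i,k)\le\frac{i+1}{m-k}\,p(i+1,k)+\frac{4m^2}{\Lambda}.
\end{equation}

Let $d=\min[m/4,\sqrt{m\ln\Lambda/72}]$, which is at least 1. Suppose that $i\le k\le m/2+d$, and iterate \eqref{eq:rec} until the first argument reaches $k+1$. At most $2d+1\le3d$ of the factors exceed 1, and each is at most $1+12d/m$. So every partial product of the factors is at most $e^{36d^2/m}\le\sqrt\Lambda$. There are at most $k+2\le m$ terms, so $p(i,k)\le4m^3/\sqrt\Lambda$. This bound also holds for $i>k$. Summing over at most $2m^2$ pairs gives
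\[
P[T^{(2)}\le m/2+d]\le8m^5/\sqrt\Lambda\le1/m .
\]
Since $T^{(1)}\le m-T^{(2)}$, it follows that $\E[T^{(1)}]\le m/2-d+1$. This differs from \eqref{eq:fast} by at least $d-4$. Part (a) follows because $\sqrt{3\cdot72}<15$.

For part (b), take $\Lambda=m^3$ and consider the process $W^{(1)}1_{\{B<m\}}$ in the slow system. Every class 1 success decreases it by at least 1. It can increase in only two ways:
\begin{itemize}
\item A class 1 user enters $W$ while $B<m$. This has rate at most $m$ and adds 1.
\item A transmission ends while $B=m$. This has rate at most $m$ and adds $W^{(1)}$.
\end{itemize}
Increases and decreases balance in steady state. The long term rate of class 1 successes is $\E[T^{(1)}]$, and $\beta\E[W^{(1)}]\le m$ gives $\E[W^{(1)}]\le1/m$. So by \eqref{eq:free},
\[
\E[T^{(1)}]\le mP[B<m]+m\E[W^{(1)}]\le3 .
\]
Comparison with \eqref{eq:fast} proves (b).
\end{IEEEproof}

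\section{Conclusion}

This paper analyzed multi-channel multiple access with heterogeneous users that follow the irreversible idle--waiting--transmitting cycle with exponential clocks. For any scan size and any number of users, a scalar fixed point gives all channel shares with total error $O(\sqrt m\,\ln^5(10mR))$. For $R\ge m^{42}$, no prediction that ignores user speeds can have worst case error of smaller order than $\min[m,\sqrt{m\ln R}]$. Thus the cycle retains the insensitivity of the reversible model, up to a vanishing fraction of the capacity, whenever $\ln R=o(m^{1/10})$. Exponentially separated rates can destroy this property, and so can impatience with polynomially separated rates. The correct power of the logarithm, between $1/2$ and $5$, remains open.

\begin{thebibliography}{16}
\bibitem{freedman} D.~Freedman, ``Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product,'' \emph{Ann. Probab.}, vol.~1, 1973.
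\end{thebibliography}

\end{document}
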